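\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\upsilon}
\newcommand{\edo}{\phi^\star}
\newcommand{\fs}{f^\star}
\newcommand{\gap}{\widehat{\Delta}}
\newcommand{\PPE}{\texttt{PPE}}
\DeclareMathOperator{\ep}{end}

\title{A Short Proof of Efficient Exploration with Exogenous Distractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

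\begin{document}
\maketitle

\begin{abstract}
Observations in reinforcement learning often mix a small controllable state with a large amount of temporally correlated noise. Efroni, Misra, Krishnamurthy, Agarwal and Langford modeled this by the Exogenous Block MDP. They proved that, under near deterministic endogenous dynamics, Predictive Path Elimination (\PPE) finds a policy cover in $O(S^2A^2H\ln(|\Fcal|SAH/\delta))$ episodes. We give a short, self-contained proof of their theorem. Its statistical part is one application of the Cauchy--Schwarz inequality and one of Markov's inequality. It needs no error bound for the learned classifier, no uniform convergence and no value functions. The same argument shows that $O(SAH\ln(|\Fcal|SAH/\delta))$ episodes suffice, and that the tolerated stochasticity can be raised from $1/(4SH)$ to $1/(4H)$.
\end{abstract}

\section{Introduction}

A camera on a warehouse robot records the robot's position together with much that the robot cannot influence, such as conveyor belts and flickering lights. An agent should be able to explore such an environment at a cost set by the part it controls. \citet{efroni2022provably} formalized this goal through the Exogenous Block MDP (EX-BMDP), and achieved it for near deterministic controllable dynamics with the \PPE{} algorithm, a descendant of a method of \citet{du2019provably}.

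The algorithm is simple. It trains a classifier to guess which action sequence produced an observation, and it discards one of two sequences whenever the gap between their predicted probabilities is small. Its analysis is considerably longer. It combines a convergence theorem for maximum likelihood, a uniform concentration bound, a margin calculation and two arguments with value functions. This leads to the question we study:

\medskip
\emph{Can the decisions of \PPE{} be justified without first proving that its classifier is accurate?}
\medskip

We show that they can. A classifier that would make a wrong decision is unlikely to have the largest likelihood, and this follows from a direct calculation (Lemma~\ref{lem:likelihood}). The rest of the proof is a union bound over the ways to leave the deterministic trajectory, Bayes' rule, and an induction on time. The complete argument is in Appendices~\ref{app:structure} and~\ref{app:main}, and it relies on no earlier result.

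We analyze the same classifier and the same elimination threshold as \citet{efroni2022provably}, and we recover all the conclusions of their Theorem~1. We also obtain a sample complexity that is linear, instead of quadratic, in the number $SA$ of endogenous state-action pairs, under a weaker assumption on the dynamics. Their proof leaves the absolute constant in the sample size unspecified. Ours is explicit, and Appendix~\ref{app:constant} shows that the constant printed in their pseudocode is too small when there are two actions.

\section{Exogenous Block MDP Setting}

\paragraph{Notations.} We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|_1$ for the $\ell_1$ norm. Logarithms are natural.

\begin{definition}[EX-BMDP, \cite{efroni2022provably}]
An EX-BMDP has a horizon $H$, a set $\Acal$ of $A$ actions, a set $\Scal$ of $S$ endogenous states, and countable sets $\Xi$ of exogenous states and $\Xcal$ of observations. An episode starts from independent draws $s_1\sim\mu$ and $\xi_1\sim\mu_\xi$. At step $h$ the agent sees $x_h\sim q(\cdot\mid s_h,\xi_h)$ and chooses $a_h$. Then $s_{h+1}\sim T(\cdot\mid s_h,a_h)$ and $\xi_{h+1}\sim T_\xi(\cdot\mid\xi_h)$ are drawn independently. There is an unknown map $\edo:\Xcal\to\Scal$ with $\edo(x)=s$ whenever $q(x\mid s,\xi)>0$.
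\end{definition}

The original definition also requires $\xi$ to be decodable from $x$. \citet{levine2025steel} questioned whether this is necessary, and we do not use it.

A policy $\pi$ may choose actions from the whole observed history. We write $\PP_h(\cdot\mid\pi)$ for the law under $\pi$ of $x_h$, of $s_h$, or of the latent state $z_h=(s_h,\xi_h)$, according to the argument. The law of $\xi_h$ is the same under all policies and is written $\PP_h(\xi)$. A \emph{path} for step $h$ is a sequence $\pt\in\Acal^{h-1}$, executed without regard to the observations. The empty path is $\bot$, and $\pt\circ a$ is $\pt$ followed by $a$.

\paragraph{Goal.} The learner seeks a few policies that reach every latent state almost as often as any policy can.

\begin{definition}[$\alpha$-policy cover]
A finite set $\Psi$ of policies is an $\alpha$-policy cover for step $h$ if $\max_{\psi\in\Psi}\PP_h(z\mid\psi)\ge\PP_h(z\mid\pi)-\alpha$ for every $z\in\Scal\times\Xi$ and every policy $\pi$.
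\end{definition}

\section{Prior Approaches}

The only earlier proof of the guarantee for \PPE{} that we know is the original one \citep[Appendices B, C and E]{efroni2022provably}. We describe which of its steps we avoid, and then which ideas we borrow.

\paragraph{Analysis through population gaps.} The original proof moves from the empirical gap of the learned classifier to its population gap, by Hoeffding's inequality applied uniformly over the class. It moves from there to the population gap of the Bayes classifier, by the maximum likelihood theorem of \citet{agarwal2020flambe}. A margin lemma then bounds this last quantity. With $K$ candidate paths, both moves must be accurate to order $1/K$, and the bounds used require order $K^2$ samples. We make neither move, and never measure the distance between the two classifiers.

\paragraph{Analysis through value functions.} To obtain a policy cover, the original proof shows by dynamic programming that each latent state is best reached by a policy that ignores the exogenous state. It also compares the true and deterministic models through the value difference lemma. Lemma~\ref{lem:cover} replaces both arguments by a union bound.

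\paragraph{Other algorithms.} \citet{du2019provably} obtain a bound quadratic in $SA$ for deterministic Block MDPs without exogenous noise, using regression and clustering. Later guarantees for EX-BMDPs concern other algorithms and other forms of access: a simulator with resets \citep{mhammedi2024resets}, a single trajectory \citep{levine2025steel}, or offline data without actions \citep{levine2025craft}.

\paragraph{Ideas we borrow.} The induction hypothesis, one path per deterministically reachable state, and the factorization in Lemma~\ref{lem:factor} come from \citet{efroni2022provably}, who build on \citet{du2019provably}. Bounding the chance of ever leaving a reference model is standard, as in the simulation lemma of \citet{kearns2002near}. Applying Markov's inequality to the square root of a likelihood ratio is classical \citep{wong1995probability,zhang2006entropy}. Our Cauchy--Schwarz step is the easy half of the variational formula for the Bhattacharyya coefficient, or fidelity \citep{alberti1983note}. Linearizing an absolute difference by its sign is the device of Scheff\'e sets \citep{devroye2001combinatorial}. The factor $SA$ that we save reflects the known accuracy of the logarithmic loss on small probabilities \citep{foster2021efficient}. Our contribution is to combine these tools into one bound on the probability of a wrong elimination decision.

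\section{Predictive Path Elimination}

Algorithm~\ref{alg:ppe} is the algorithm of \citet{efroni2022provably}, with the sample size left as a parameter. It uses a finite class $\Fcal$ of classifiers, each of which maps an observation $x$ to a probability distribution $f(\cdot\mid x)$ on indices. Ties in the maximization are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\PPE{} with sample size $N=N(K)$}
\label{alg:ppe}
\begin{algorithmic}[1]
\State $\Psi_1\gets\{\bot\}$
\For{$h=2,\dots,H$}
\State List $\Psi_{h-1}\circ\Acal=\{\pt\circ a:\pt\in\Psi_{h-1},\,a\in\Acal\}$ as $\pt_1,\dots,\pt_K$.
\State Draw $N$ independent pairs $(k_n,x_n)$, with $k_n$ uniform on $[K]$ and $x_n\sim\PP_h(\cdot\mid\pt_{k_n})$.
\State Choose $\hat f\in\arg\max_{f\in\Fcal}\prod_{n=1}^N f(k_n\mid x_n)$.
\State For all $i<j$, compute $\gap(i,j)=\frac1N\sum_{n=1}^N|\hat f(i\mid x_n)-\hat f(j\mid x_n)|$.
\State Eliminate each $\pt_j$ with $\gap(i,j)\le\frac{5}{8K}$ for some $i<j$. The remaining paths form $\Psi_h$.
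\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis and Discussion}

We use the two assumptions of \citet{efroni2022provably}, except that their condition $\eta\le1/(4SH)$ is relaxed.

\begin{assumption}[Near deterministic endogenous dynamics]\label{as:det}
There are $\eta\le1/(4H)$, a state $d_1$ and a map $D:\Scal\times\Acal\to\Scal$ such that, in $\ell_1$ distance, $\mu$ is within $\eta$ of the point mass at $d_1$ and each $T(\cdot\mid s,a)$ is within $\eta$ of the point mass at $D(s,a)$.
\end{assumption}

Nothing below changes if $T$ and $D$ depend on the step, or if the bound holds only at states that can occur at that step. We define the \emph{endpoint} of a path by
\[
\ep(\bot)=d_1,\qquad \ep(\pt\circ a)=D(\ep(\pt),a),
\]
and let $\Scal^D_h=\ep(\Acal^{h-1})$ be the set of endpoints at step $h$.

\begin{assumption}[Realizability]\label{as:real}
For each $h\in[H]$ and each set of $K\le SA$ paths for step $h$, indexed $\pt_1,\dots,\pt_K$ as in the algorithm, some $\fs\in\Fcal$ satisfies
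\[
\fs(k\mid x)=\frac{\PP_h(\edo(x)\mid\pt_k)}{\sum_{l=1}^K\PP_h(\edo(x)\mid\pt_l)}
\]
for all $k\in[K]$ and all $x$ at which the denominator is positive.
\end{assumption}

\begin{theorem}[Sample Complexity]\label{thm:main}
Let Assumptions~\ref{as:det} and~\ref{as:real} hold, let $\delta\in(0,1)$, and run \PPE{} with any sample size
\begin{equation}\label{eq:N}
N\ge128\,KL,\qquad\text{where } L=\ln\frac{|\Fcal|KH}{\delta}.
\end{equation}
With probability greater than $1-\delta$, both of the following hold for all $h\in[H]$.
\begin{enumerate}
\item The map $\ep$ is a bijection from $\Psi_h$ to $\Scal^D_h$. In particular, $|\Psi_h|\le S$.
\item $\Psi_h$ is an $(\eta h/2)$-policy cover, and hence an $\eta H$-policy cover, for step $h$.
\end{enumerate}
On this event, the number of episodes is $O\big(S^2A^2H\ln\frac{|\Fcal|SAH}{\delta}\big)$ if $N=O(K^2L)$, and it is $O\big(SAH\ln\frac{|\Fcal|SAH}{\delta}\big)$ if $N=\lceil128KL\rceil$.
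\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Relation to the original statement.} \citet[Appendix C]{efroni2022provably} prove their theorem with $N$ a sufficiently large constant multiple of $K^2L$. Their maximum likelihood step asks for accuracy $1/(24K)$, which takes $N\ge1152K^2L$. Any such choice satisfies \eqref{eq:N}, so Theorem~\ref{thm:main} contains their theorem. Their pseudocode prints the smaller value $N=16K^2L$. This too satisfies \eqref{eq:N} when $K\ge8$, and therefore in every iteration when $A\ge8$. For arbitrary $A$ it suffices to use $16K\max\{K,8\}L$. Some enlargement is unavoidable, since the conclusion can fail with the printed value when $K=2$ (Proposition~\ref{prop:constant}).

\paragraph{Why does the proof work?} Let a sign $\sigma(x)\in\{-1,1\}$ indicate which of two paths $i,j$ is favored at $x$. A classifier $f$ that makes a wrong decision overstates, for a suitable $\sigma$, how much more probable the favored path is. Multiply the probability of the favored path by $9/10$, multiply that of the other by $11/10$, and renormalize. The new classifier typically has a far larger likelihood than $f$. But no fixed classifier, inside $\Fcal$ or outside it, is likely to have a far larger likelihood than the true one. So $f$ is unlikely to be the maximizer. Cauchy--Schwarz performs these two comparisons at once.

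The two weights affect only samples labeled $i$ or $j$, which make up a fraction $2/K$ of the data on average. The cost of reweighting is therefore of the same order $1/K$ as the threshold. This is why $N$ can be linear in $K$.

\section{Conclusion}

The guarantee for \PPE{} follows from an elementary likelihood inequality, applied once to paths with equal endpoints and once to paths with different endpoints. Arguing directly about these decisions shortens the proof and saves a factor $SA$ in the number of episodes. The argument still needs each path to reach its endpoint most of the time, so it does not address general stochastic dynamics.

\appendix
\section*{Appendix}

Appendix~\ref{app:structure} proves two facts about paths, and Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:constant} concerns the constant in the original pseudocode and is not part of the proof.

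\section{Structural Results for EX-BMDP}\label{app:structure}

\begin{lemma}[Endpoints Give a Policy Cover]\label{lem:cover}
Under any policy, $s_h=\ep(a_1,\dots,a_{h-1})$ with probability at least $1-\eta h/2\ge7/8$. Moreover, any set $\Psi\subseteq\Acal^{h-1}$ with $\ep(\Psi)=\Scal^D_h$ is an $(\eta h/2)$-policy cover for step $h$.
\end{lemma}

\begin{proof}
\textbf{First statement.} The $\ell_1$ distance from a distribution $p$ to the point mass at $d$ is $2(1-p(d))$. So each of the $h$ events $\{s_1\ne d_1\}$ and $\{s_{t+1}\ne D(s_t,a_t)\}$, $1\le t<h$, has probability at most $\eta/2$. If none occurs, then $s_h=\ep(a_1,\dots,a_{h-1})$.

\textbf{Second statement.} Fix $z=(s,\xi)$ and a policy $\pi$. If $s\notin\Scal^D_h$, then $\PP_h(z\mid\pi)\le\eta h/2$, and the required inequality is trivial. Otherwise some $\pt\in\Psi$ has endpoint $s$, and
\[
\PP_h(z\mid\pt)\ \ge\ \PP_h(\xi)-\eta h/2\ \ge\ \PP_h(z\mid\pi)-\eta h/2.\qedhere
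\]
\end{proof}

For the next two lemmas, fix a step $h$ and paths $\pt_1,\dots,\pt_K$ with $K\le SA$. Write $P_k(x)=\PP_h(x\mid\pt_k)$. Let $(k,x)$ be one sample, so that $k$ is uniform on $[K]$ and $x\sim P_k$, and let $\fs$ be given by Assumption~\ref{as:real}.

\begin{lemma}[Paths Filter Exogenous Noise]\label{lem:factor}
The conditional law of $k$ given $x$ is $\fs(\cdot\mid x)$. Moreover, if $\ep(\pt_i)=\ep(\pt_j)$, then $\|P_i-P_j\|_1\le1/4$.
\end{lemma}

\begin{proof}
Under a path, the endogenous and exogenous chains are independent. With $p_k(s)=\PP_h(s\mid\pt_k)$ and $Q(x\mid s)=\sum_\xi\PP_h(\xi)q(x\mid s,\xi)$, this gives
\[
P_k(x)=p_k(\edo(x))\,Q(x\mid\edo(x)).
\]
The factor $Q$ cancels in Bayes' rule, which proves the first statement. Each $Q(\cdot\mid s)$ is a distribution on $\{x:\edo(x)=s\}$, so $\|P_i-P_j\|_1=\|p_i-p_j\|_1=2-2\sum_s\min\{p_i(s),p_j(s)\}$. By Lemma~\ref{lem:cover}, a common endpoint contributes at least $7/8$ to this sum.
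\end{proof}

\section{Sample Complexity of \PPE}\label{app:main}

\subsection{A Likelihood Inequality}

Let $\hat f$ maximize the likelihood of $N$ independent copies $(k_n,x_n)$ of $(k,x)$, as in Algorithm~\ref{alg:ppe}.

\begin{lemma}[The Maximizer Rarely Overstates a Signed Gap]\label{lem:likelihood}
Fix $f\in\Fcal$, distinct $i,j\in[K]$, a function $\sigma:\Xcal\to\{-1,1\}$ and $\theta\in\mathbb{R}$. Let $\beta=\sum_x\sigma(x)(P_i(x)-P_j(x))$. Then
\[
\PP\left(\hat f=f\ \text{ and }\ \frac1N\sum_{n=1}^N\sigma(x_n)\big(f(i\mid x_n)-f(j\mid x_n)\big)\ge\frac\theta K\right)
\le\exp\left(-\frac{N}{2K}\left(\frac{\theta}{10}-\frac{10\beta+2}{99}\right)\right).
\]
\end{lemma}

\begin{proof}
Define the following functions of one sample $(k,x)$:
\[
r=\frac{f(k\mid x)}{\fs(k\mid x)},\qquad
u=\frac{\sigma(x)}{10}\big(\one\{k=i\}-\one\{k=j\}\big),\qquad
w=\frac{\sigma(x)}{10}\big(f(i\mid x)-f(j\mid x)\big).
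\]
Both $|u|$ and $|w|$ are at most $1/10$. By Lemma~\ref{lem:factor}, $r$ is defined almost surely, and
\[
\EE[r(1-u)\mid x]\le\sum_{l=1}^K f(l\mid x)\big(1-u(l,x)\big)\le1-w.
\]
Since $w$ depends only on $x$, the Cauchy--Schwarz inequality shows that $Y=\sqrt{r/(1-w)}$ satisfies
\[
(\EE Y)^2\ \le\ \EE\left[\frac{r(1-u)}{1-w}\right]\EE\left[\frac1{1-u}\right]\ \le\ \EE\left[\frac1{1-u}\right]\ =\ 1+\frac{10\beta+2}{99K}\ \le\ \exp\left(\frac{10\beta+2}{99K}\right).
\]
The equality holds because $\frac1{1-u}=1+\frac{100}{99}(u+u^2)$ for $u\in\{0,\pm\frac1{10}\}$, while $\EE u=\frac{\beta}{10K}$ and $\EE u^2=\frac{2}{100K}$.

Let $r_n,w_n,Y_n$ be the values at the $n$th sample. On the event in the statement, $\prod_n r_n\ge1$, because $f$ maximizes the likelihood and $\fs\in\Fcal$. As $1/(1-w)\ge e^w$, on this event
\[
\prod_{n=1}^N Y_n\ \ge\ \exp\left(\frac12\sum_{n=1}^N w_n\right)\ \ge\ \exp\left(\frac{N\theta}{20K}\right).
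\]
By Markov's inequality the event has probability at most $(\EE Y)^Ne^{-N\theta/(20K)}$, which gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $G_h$ be the event that $\ep$ is a bijection from $\Psi_h$ to $\Scal^D_h$. It suffices to show that $G_1,\dots,G_H$ all hold with probability greater than $1-\delta$. Lemma~\ref{lem:cover} then gives the second statement, and the episode counts follow because $K\le SA$ in each of the $H-1$ iterations.

The event $G_1$ always holds. For $h\ge2$, condition on any outcome of the earlier iterations for which $G_{h-1}$ holds. The candidates $\pt_1,\dots,\pt_K$ are then fixed, $K\le SA$, and their set of endpoints is $D(\Scal^D_{h-1}\times\Acal)=\Scal^D_h$. The samples of iteration $h$ are fresh, so Lemma~\ref{lem:likelihood} applies. By \eqref{eq:N},
\[
\rho:=e^{-N/(128K)}\le\frac{\delta}{|\Fcal|KH}.
\]
Fix a pair $i<j$.

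\textbf{Claim 1.} \emph{If $\ep(\pt_i)=\ep(\pt_j)$, then $\gap(i,j)>\frac5{8K}$ with probability at most $\frac{\delta}{KH}$.}

For each $f\in\Fcal$, take $\theta=5/8$ and let $\sigma(x)$ be the sign of $f(i\mid x)-f(j\mid x)$, with $\sigma(x)=1$ at ties. This choice depends on $f$ but not on the data. If $\hat f=f$, the average in Lemma~\ref{lem:likelihood} equals $\gap(i,j)$. Lemma~\ref{lem:factor} gives $\beta\le1/4$, so
\[
\frac\theta{10}-\frac{10\beta+2}{99}\ \ge\ \frac1{16}-\frac1{22}\ >\ \frac1{64}.
\]
Summing over $f$ bounds the probability by $|\Fcal|\rho\le\delta/(KH)$.

\textbf{Claim 2.} \emph{If $\ep(\pt_i)\ne\ep(\pt_j)$, then $\gap(i,j)\le\frac5{8K}$ with probability at most $\frac{\delta}{K^2H}$.}

Take $\theta=-5/8$, and let $\sigma(x)=-1$ if $\edo(x)=\ep(\pt_i)$ and $\sigma(x)=1$ otherwise. If $\hat f=f$ and $\gap(i,j)\le\frac5{8K}$, the average in Lemma~\ref{lem:likelihood} is at least $-\gap(i,j)\ge\theta/K$. By Lemma~\ref{lem:cover}, the mean of $\sigma$ is at most $-3/4$ under $P_i$ and at least $3/4$ under $P_j$. Hence $\beta\le-3/2$, and
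\[
\frac\theta{10}-\frac{10\beta+2}{99}\ \ge\ -\frac1{16}+\frac{13}{99}\ >\ \frac1{32}.
\]
Summing over $f$ bounds the probability by $|\Fcal|\rho^2\le\delta/(K^2H)$.

\textbf{Combining the claims.} A path that shares its endpoint with an earlier path survives with probability at most $\delta/(KH)$, by Claim~1 applied to the first such earlier path. A path that is the first with its endpoint is eliminated with probability at most $\delta/(KH)$, by Claim~2 applied to its fewer than $K$ predecessors. So, except with probability at most $\delta/H$, exactly the first path with each endpoint survives, and $G_h$ holds. Summing over the first step at which $G_h$ fails, the total failure probability is at most $(H-1)\delta/H<\delta$.
\end{proof}

\section{Failure of the Constant 16 for Two Actions}\label{app:constant}

\begin{proposition}[The Printed Sample Size Can Be Too Small]\label{prop:constant}
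Fix $\delta\in(0,1)$. There is a sequence of instances with $S=1$, $A=H=2$ and $\eta=0$, satisfying Assumption~\ref{as:real}, on which \PPE{} with $N=\lceil16K^2L\rceil$ returns $|\Psi_2|=2>S$ with probability tending to one.
\end{proposition}

\begin{proof}
Let the exogenous state be uniform on $\{1,2\}^m$ and constant within an episode, and let $x=\xi$. Then $K=2$, and the label is independent of the observation. Let $\Fcal$ consist of the uniform classifier $\fs$, the classifier that always predicts index $1$, and $f_1,\dots,f_m$, where $f_l$ gives probability $2/3$ to the $l$th coordinate of $x$ and $1/3$ to the other index. The first two classifiers ensure realizability. Every classifier except $\fs$ has gap at least $1/3>5/16$ at every $x$, so both paths survive unless $\hat f=\fs$.

Here $N=\lceil64\ln(4(m+2)/\delta)\rceil=64\ln m+O(1)$. Let $B_l$ count the samples whose label equals the $l$th coordinate of the observation. The $B_l$ are independent $\mathrm{Binomial}(N,1/2)$ variables. The likelihood ratio of $f_l$ to $\fs$ is $2^{B_l}(2/3)^N$, which exceeds $1$ when $B_l\ge0.585N$. By Stirling's formula, this last event has probability $e^{-(\kappa+o(1))N}$, where
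\[
\kappa=0.585\ln1.17+0.415\ln0.83<0.015.
\]
For large $m$ this probability is at least $m^{-0.96}$. Therefore $\PP(\hat f=\fs)\le(1-m^{-0.96})^m\to0$.
\end{proof}

\end{document}
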